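# The Optimal Multi-criteria Trade-off for Influence Quantiles under Arbitrary Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence maximization with a probabilistic guarantee asks for $k$ seeds that maximize the influence attained with probability $\delta$. Known algorithms relax the number of seeds, the influence, or the probability. We determine exactly how much relaxation is necessary when the live edges may be arbitrarily correlated. Fix $b\ge1$, $0<t<b\delta$ and $\epsilon>0$, and let
$$\Psi=(b\delta-t)\,\frac{1-e^{-(b-t)}}{b-t}.$$
A randomized polynomial-time algorithm finds $\lceil bk\rceil$ seeds that reach a fraction $1-e^{-t}$ of the optimal $\delta$-quantile with probability at least $\Psi-\epsilon$. Achieving $\Psi+\epsilon$ is NP-hard. The algorithm extends to random monotone submodular functions that can be sampled and evaluated. For the Independent Cascade model, where we do not claim the lower bound, reverse sampling gives the same guarantee in nearly linear expected time.

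## 1 Introduction

The spread of a product or an opinion through a network is commonly modeled by reachability in a random graph of *live* edges. The influence $I(S)$ of a seed set $S$ is the number of nodes reachable from it. The problem of maximizing $E[I(S)]$ over sets of size $k$ is well understood. With $bk$ seeds, the greedy algorithm obtains a fraction $1-e^{-b}$ of the optimum, and this is best possible [7, 12]. The guarantee needs no independence between edges.

A campaign that is run only once, however, needs a large influence with a stated probability. Khan, Pandurangan, Pham, Vullikanti and Zhang [13] therefore introduced MaxProbInf, the problem of maximizing the $\delta$-quantile of $I(S)$. This objective is not submodular. Their algorithm uses $O(k\log n)$ seeds, and reaches about a $\delta/2$ fraction of the optimal quantile with probability about $\delta/2$. Their lower bound is the factor $1-1/e$ inherited from maximum coverage. This leaves open which combinations of seeds, influence and probability can be achieved efficiently.

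We answer this question for general live-edge distributions. For an influence fraction $\gamma=1-e^{-t}$, define
$$\Psi(b,\delta,\gamma)=\begin{cases}(b\delta-t)\,\dfrac{1-e^{-(b-t)}}{b-t}&\text{if } t<b\delta,\\[2mm] 0&\text{otherwise.}\end{cases}\tag{1.1}$$
We make the following contributions.

1. We give an algorithm that uses $\lceil bk\rceil$ seeds and reaches a $\gamma$ fraction of the optimal $\delta$-quantile with probability $\Psi-\epsilon$ (Theorem 3.1). It needs only samples of a random monotone submodular function. The new idea is to saturate the *logarithm* of each sample's expected shortfall, at a level that rises while the algorithm runs.

2. We prove that $\Psi+\epsilon$ is NP-hard to achieve for all fixed $b,\delta,\gamma,\epsilon$, when the distribution is given as a list of live-edge graphs (Theorem 2.1). Thus (1.1) is the counterpart of $1-e^{-b}$ for quantiles. It follows that the known bicriteria trade-off for chance-constrained covering programs [22] is optimal (Corollary 2.1).

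3. For the Independent Cascade (IC) model, we obtain the guarantee $\Psi-\epsilon$ in nearly linear expected time for fixed $b,\gamma,\epsilon$ and every $k$ (Theorem 4.1). This answers the question in [13] of whether reverse sampling can give guarantees for quantiles.

4. We show that the lower bound is part of a general principle. For every fixed monotone Lipschitz utility of the normalized influence, concave or not, a linear program with independent rounding is optimal for general live-edge distributions, up to an additive $\epsilon$ (Theorem 5.1).

### 1.1 Related Work

Kempe, Kleinberg and Tardos [12] formulated influence maximization, and Borgs et al. [3] introduced reverse sampling. Seddighin [19] and Z. Zhang [24] recently removed the factor $k$ from the running time for the expectation objective. In Section 4 we borrow from [24] the idea of stopping reverse searches at random, degree-weighted reserved seeds, which builds on [9]. We combine it with the pruned searches of Cohen [5].

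P. Zhang et al. [23] minimize the number of seeds subject to a probabilistic guarantee. They incur an additive error of $O(\sqrt n)$ under a variance assumption. For conditional value at risk, Maehara [15] proved inapproximability for single sets, while [16, 21] optimize over portfolios of sets. The case $\delta=1$ is robust submodular maximization [10, 14]. For chance-constrained covering, Swamy [20] and Xie and Ahmed [22] scale a convex relaxation and apply Markov's inequality. Our inequality (3.3) plays the role of their relaxation, but is obtained with value queries alone.

Our first algorithm is a variant of continuous greedy [4]. Our reduction is in the line of Feige's [7], and of the Poisson-type thresholds for *concave* coverage objectives [2, 6]. A nonconcave objective also requires a mixing property of Label Cover, as in [11], which we obtain by padding questions, as in [8]. Theorem 5.1 is in the spirit of [17], but does not need the Unique Games Conjecture.

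The closest earlier work is [13]. It samples live-edge graphs and applies the saturation technique of [14] to the average of the truncated influences. Once the samples are drawn, its approximation analysis uses only that each sample is submodular. We keep the sampling and the truncation, and find the best guarantee that can be derived from this property.

## 2 Preliminaries

### 2.1 Model and Problem Definition

A *live-edge model* is a distribution over directed graphs on a set $V$ of $n\ge2$ nodes. In the IC model, each of $m$ given edges is live independently with its own probability. An *explicit* model is the uniform distribution on a given list of graphs.

More generally, $I$ may be a random monotone submodular function $2^V\to\{0,\dots,I_{\max}\}$ whose samples we can draw and evaluate. We write $f(v\mid S)=f(S\cup\{v\})-f(S)$. Every monotone submodular $f$ satisfies
$$\sum_{v\in S^*}f(v\mid S)\ge f(S^*)-f(S).\tag{2.1}$$

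For $\delta\in(0,1]$ and $1\le k\le n$, let
$$M_\delta(S)=\max\{a:\Pr[I(S)\ge a]\ge\delta\},\qquad \mathrm{OPT}=\max_{|S|\le k}M_\delta(S).$$
Given $b\ge1$ and $\gamma\in(0,1)$, we seek a set $S$ of size at most $\lceil bk\rceil$ for which $\Pr[I(S)\ge\gamma\,\mathrm{OPT}]$ is large. "With high probability" means with probability at least $1-1/n$. Arithmetic operations have unit cost.

Throughout, $t=\ln\frac1{1-\gamma}$ and $\kappa(z)=(1-e^{-z})/z$. Thus $\Psi=(b\delta-t)\kappa(b-t)$ when $t<b\delta$.

**Lemma 2.1.** *$\Psi$ is $1$-Lipschitz in $b$ and in $t$, and $b$-Lipschitz in $\delta$.*

*Proof.* For $z>0$, both $\kappa(z)$ and $-z\kappa'(z)=\kappa(z)-e^{-z}$ lie in $[0,1]$. The function $\Psi$ is continuous. Where it is positive, $0<b\delta-t\le b-t$, and the bounds follow by differentiating. ∎

### 2.2 Comparison with Earlier Guarantees

For $b=2$ and $\gamma=\delta/2$ we have $t\le\delta\ln2$, so $\Psi\ge(2-\ln 2)\kappa(2)\delta>0.56\,\delta$. Hence $2k$ seeds suffice for the guarantee that [13] obtains with $O(k\log n)$ seeds.

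Running the ordinary greedy algorithm on the truncated average, and then applying Markov's inequality, guarantees probability $(\delta(1-e^{-b})-\gamma)/(1-\gamma)$. This bound is vacuous for $\gamma\ge\delta$, however large $b$ is. In contrast, for $t<b\delta$,
$$\Psi=\bigl(1-e^{-(b-t)}\bigr)\Bigl(\delta-\frac{t(1-\delta)}{b-t}\Bigr),$$
which tends to $\delta$ as $b$ grows. For fixed $\delta<1$ and small $\epsilon$, our results show that $b=\Theta(\epsilon^{-1}\log\epsilon^{-1})$ is necessary and sufficient to reach $(1-\epsilon)\mathrm{OPT}$ with probability $\delta-\epsilon$ in general live-edge models. Taking $\gamma=1-1/(n+1)$ shows that $O(\epsilon^{-1}k\log n)$ seeds reach $\mathrm{OPT}$ itself with probability $\delta-\epsilon$.

### 2.3 Hardness

We convert any finite example on which independent sampling performs badly into an NP-hardness result.

**Definition 2.1.** A *gadget* consists of a finite set $Q$ of elements, a finite universe of points, an integer $r\ge1$, and a random pair $(g,A)$ that takes finitely many values with rational probabilities. Here $A\subseteq Q$, and $g$ is specified by sets of points $(C_e)_{e\in Q}$ through
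$$g(P)=\min\Bigl\{1,\ \tfrac1r\bigl|\textstyle\bigcup_{e\in P}C_e\bigr|\Bigr\}.$$
Given $g$, the *Poisson sample* $P^b$ contains each $e\in Q$ independently with probability $1-\exp(-b\Pr[e\in A\mid g])$.

**Lemma 2.2.** *Fix a gadget, $b\ge1$ and $\epsilon>0$. Given an explicit model and integers $k,\lambda$, write $f(S)=\min\{1,I(S)/\lambda\}$. It is NP-hard to distinguish the following cases.*

- *Yes: for some $S^*$ of size $k$, $f(S^*)$ stochastically dominates $g(A)$.*
- *No: for every $S$ with $|S|\le\lceil bk\rceil$ and every $a$, $\ \Pr[f(S)\ge a+\epsilon]\le\Pr[g(P^b)\ge a]+\epsilon$.*

*Proof.* See Appendix A. ∎

**Theorem 2.1.** *Fix $b\ge1$, $\delta\in(0,1]$, $\gamma\in(0,1)$ and $\epsilon>0$. Given an explicit model and integers $k,\lambda$, it is NP-hard to distinguish the following cases.*

- *Yes: $\mathrm{OPT}\ge\lambda$.*
- *No: every $S$ with $|S|\le\lceil bk\rceil$ has $\Pr[I(S)\ge\gamma\lambda]\le\Psi(b,\delta,\gamma)+\epsilon$.*

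*Proof.* Choose a rational $p>0$ slightly below $\min\{\delta,t/b\}$. Choose a rational $\alpha\in[\frac{\delta-p}{1-p},1]$ close to the left endpoint.

The gadget has elements $0,1,\dots,r$ and points $1,\dots,r$, with $C_e=\{e\}$ for $e\ge1$. The set $C_0$ is the whole universe with probability $\alpha$, and is empty otherwise. Independently, $A=\{1,\dots,r\}$ with probability $p$, and $A=\{0\}$ otherwise. Then
$$\Pr[g(A)=1]=p+(1-p)\alpha\ge\delta.$$

In $P^b$, each $e\ge1$ appears independently with probability $1-e^{-bp}<\gamma$. Fix $a$ strictly between these two numbers. By the law of large numbers, as $r\to\infty$,
$$\Pr[g(P^b)\ge a]\le\alpha\bigl(1-e^{-b(1-p)}\bigr)+o(1).$$
At $\alpha=\frac{\delta-p}{1-p}$, the main term is $(b\delta-bp)\kappa(b-bp)$. This tends to $\Psi$ as $p\uparrow\min\{\delta,t/b\}$. So we can fix $p,\alpha,a,r$ with $\Pr[g(P^b)\ge a]\le\Psi+\epsilon/2$. Now apply Lemma 2.2 with accuracy $\min\{\epsilon/2,\gamma-a\}$. ∎

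Probabilities in an explicit model can be computed exactly. Hence, unless NP = RP, no randomized polynomial-time algorithm can guarantee a probability that exceeds $\Psi$ by a constant.

A *chance-constrained covering program* minimizes $\sum_v x_v$ over real $x\ge0$, subject to a random system of covering constraints being violated with probability at most $\varrho$. For $\sigma>1$, Xie and Ahmed [22] obtain violation probability $\sigma\varrho$ at $\sigma/(\sigma-1)$ times the optimal cost.

**Corollary 2.1.** *Fix $\varrho\in(0,1)$, $1<\sigma<1/\varrho$ and $1<c<\sigma/(\sigma-1)$. It is NP-hard to obtain violation probability at most $\sigma\varrho$ at $c$ times the optimal cost. This holds even for an explicit list of equally likely $0/1$ constraint matrices with right-hand sides $1$.*

*Proof.* See Appendix B. ∎

## 3 An Optimal Multi-criteria Algorithm for MaxProbInf

We first solve a deterministic problem, to which sampling will reduce MaxProbInf. We are given monotone submodular functions $f_1,\dots,f_N:2^V\to[0,1]$. We are promised a set $S^*$ of size at most $k$ and a set $J$ of at least $\delta N$ indices such that $f_i(S^*)=1$ for all $i\in J$. Neither set is known. The *success rate* of $S$ is the fraction of indices $i$ with $f_i(S)\ge\gamma$.

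The lemmas of this section hold for all $b>0$ and $\epsilon\in(0,1/4]$.

### 3.1 Saturation at a Rising Level

The average of the $f_i$ does not distinguish value $1$ in a $\delta$ fraction of the samples from value $\delta$ in all of them. We therefore use a different measure of progress.

We grow a random seed set over times $\tau\in[0,b]$, adding $k$ seeds per unit of time. Let $D_i$ be the expectation of $1-f_i$, which we call the *deficit* of sample $i$. By (2.1), adding seeds from $S^*$ raises $\ln(1/D_i)$ at rate at least $1$ for every $i\in J$, whatever has been chosen before. We cap this quantity at $\tau$. A sample in $J$ that is below the cap gains from $S^*$, and one that is above the cap gains because the cap rises. The average capped value can therefore grow at rate $\delta$ for the whole run.

To make this precise we smooth the cap. Let $\eta=\epsilon(1-\gamma)$ and
$$L(D)=\ln\frac1D+\frac\eta D,\qquad L(0)=\infty.$$
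Let $\phi$ vanish on $[-\infty,0]$, with $\phi'(z)=\min\{1,z/\epsilon\}$ for $z\ge0$. For $(D,\tau)\in[0,1]\times[0,b]$, define
$$H(D,\tau)=\tau-\phi(\tau-L(D)),\qquad q(D,\tau)=\phi'(\tau-L(D)),\qquad w(D,\tau)=q(D,\tau)\,|L'(D)|,$$
with $w(0,\tau)=0$. Direct calculation gives
$$\partial_\tau H=1-q,\quad \partial_DH=-w,\quad wD\ge q,\quad H(D,0)=0,\quad H\le\min\{L,\tau\}+\epsilon/2.\tag{3.1}$$

Both $q$ and $w$ vanish for $D\le\eta/(b+1)$. For larger $D$ we have $|L'|\le2(b+1)^2/\eta$ and $|L''|\le3(b+1)^3/\eta^2$. Hence $w\le C$, and $q$ and $w$ are $C$-Lipschitz in each variable, where $C=7(b+1)^4/(\epsilon\eta^2)$. Set
$$K=\lceil 8(b+1)C/\epsilon\rceil,\qquad T=\lceil bKk\rceil,\qquad \Delta=b/T\le 1/(Kk).$$

**Lemma 3.1.** *Suppose a randomized procedure produces numbers $1\ge D_i^0\ge\dots\ge D_i^T\ge0$ whose decrements $d_i^s=D_i^s-D_i^{s+1}$ are at most $1/K$. Suppose it then outputs a set $S$ such that, given these numbers, $E[1-f_i(S)]\le D_i^T$ for all $i$. Write*
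$$w_i^s=w(D_i^s,s\Delta),\qquad G_s=\frac1N\sum_iw_i^sd_i^s,\qquad W_s=\frac1N\sum_{i\in J}w_i^sD_i^s.$$
*If*
$$E\sum_{s<T}G_s\ \ge\ E\sum_{s<T}\Delta W_s-\epsilon,\tag{3.2}$$
*then the expected success rate of $S$ is at least $\Psi(b,\delta,\gamma)-3\epsilon$.*

*Proof.* Let $q_i^s=q(D_i^s,s\Delta)$. By (3.1) and the Lipschitz bounds,
$$H(D_i^{s+1},(s+1)\Delta)-H(D_i^s,s\Delta)\ge w_i^sd_i^s+(1-q_i^s)\Delta-C(d_i^s+\Delta)^2.$$
For each $i$, the error terms sum to at most $C\cdot\frac2K(1+b)\le\epsilon/4$. Since $wD\ge q$ and $q\le1$,
$$W_s+\frac1N\sum_i(1-q_i^s)\ge\frac{|J|}N\ge\delta .$$
Sum over $s$, average over $i$, and use (3.2). This gives $E\frac1N\sum_iH(D_i^T,b)\ge b\delta-5\epsilon/4$. With $\ell_i=\min\{L(D_i^T),b\}$, the last part of (3.1) yields
$$E\,\frac1N\sum_i\ell_i\ge b\delta-2\epsilon.\tag{3.3}$$

We may assume $t<b\delta$. We have $e^{-L(D)}=De^{-\eta/D}\ge D-\eta$. So, given the deficits, Markov's inequality shows that
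$$\Pr[f_i(S)<\gamma]\le e^tD_i^T\le e^{t-\ell_i}+\epsilon .$$
For every $\ell\le b$,
$$\max\{0,1-e^{t-\ell}\}\ge(\ell-t)\,\kappa(b-t).$$
Indeed, the right side is nonpositive for $\ell\le t$, and on $[t,b]$ it is the chord of a concave function. Therefore $\Pr[f_i(S)\ge\gamma]\ge(\ell_i-t)\kappa(b-t)-\epsilon$. Averaging, and using (3.3) and $\kappa\le1$, completes the proof. ∎

### 3.2 The Algorithm

For $x\in\mathbb R_{\ge0}^V$, let $R(x)$ contain each node $v$ independently with probability $1-e^{-x_v}$. Let
$$D_i(x)=E[1-f_i(R(x))],\qquad \mu_{iv}(x)=E[f_i(v\mid R(x))].$$

**Algorithm 1: RisingCap**

1. Set $x=0$.
2. For $s=0,\dots,T-1$:
   - For each node $v$, estimate its score $\frac1N\sum_i w(D_i(x),s\Delta)\,\mu_{iv}(x)$ to within $\epsilon/(4bk)$, using fresh samples of $R(x)$.
   - Increase $x_v$ by $k\Delta$ for a node $v$ with the largest estimate.
3. Return the set of nodes obtained in $\lceil bk\rceil$ independent draws from the distribution $x/(bk)$.

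Since $w$ is bounded and Lipschitz, Hoeffding's inequality shows that $\mathrm{poly}(k,K)\log(nN)$ samples per step make all estimates accurate, except with total probability $\epsilon/(8bC)$.

**Lemma 3.2.** *The output of* RisingCap *has expected success rate at least $\Psi(b,\delta,\gamma)-3\epsilon$.*

*Proof.* We apply Lemma 3.1, with $D_i^s$ the value of $D_i(x)$ after $s$ steps. Let $a=k\Delta\le1/K$. Increasing $x_v$ by $a$ has the same effect as adding $v$ to $R(x)$ independently with probability $1-e^{-a}$. Thus $d_i^s=(1-e^{-a})\mu_{iv}(x)\le1/K$.

By (2.1), $\sum_{v\in S^*}\mu_{iv}(x)\ge D_i(x)$ for $i\in J$, so some node has score at least $W_s/k$. Recall that $a(1-a)\le1-e^{-a}\le a$ and $W_s\le C$. When the estimates are accurate, it follows that
$$G_s\ge(1-e^{-a})\Bigl(\frac{W_s}k-\frac{\epsilon}{2bk}\Bigr)\ge\Delta W_s-\frac{\Delta C}K-\frac{\Delta\epsilon}{2b}.$$
The losses sum to at most $\epsilon/8+\epsilon/2$. Since $\sum_s\Delta W_s\le bC$, inaccurate estimates cost at most a further $\epsilon/8$ in expectation. This proves (3.2).

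It remains to check the rounding. Let $c_i(j)$ be the expected value of $f_i$ on $j$ independent draws from $x/(bk)$. By monotonicity and submodularity, $c_i$ is nondecreasing and concave. The set $R(x)$ is distributed as the result of a Poisson number of draws with mean $bk$. Jensen's inequality gives $1-D_i(x)\le c_i(\lceil bk\rceil)$, as required. ∎

**Theorem 3.1.** *Let $I:2^V\to\{0,\dots,I_{\max}\}$ be a random monotone submodular function that can be sampled and evaluated. Given $k,\delta,\gamma$, $b\ge1$ and $\epsilon>0$, one can find a set $S$ with $|S|\le\lceil bk\rceil$ such that, with high probability,*
$$\Pr[I(S)\ge\gamma\,\mathrm{OPT}]\ge\Psi(b,\delta,\gamma)-\epsilon.$$
*The running time, counting samples and evaluations, is polynomial in $n$, $b$, $1/\epsilon$, $1/(1-\gamma)$ and $\log I_{\max}$.*

*Proof.* Draw $N=O(\epsilon^{-2}bk\log(nI_{\max}))$ samples $I_1,\dots,I_N$. By Hoeffding's inequality and a union bound, with high probability all empirical tail probabilities of all sets of size at most $\lceil bk\rceil$ are within $\epsilon$ of the true ones.

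To test an integer $\lambda\ge1$, put $f_i=\min\{1,I_i/\lambda\}$ and run RisingCap $O(\epsilon^{-1}\log(nI_{\max}))$ times. Accept $\lambda$ if some output has success rate at least $\Psi-(b+4)\epsilon$.

If $\lambda\le\mathrm{OPT}$, the promise holds with $\delta-\epsilon$ in place of $\delta$. By Lemmas 2.1 and 3.2, each run then has expected success rate at least $\Psi-(b+3)\epsilon$. A random variable in $[0,1]$ is at least its mean minus $\epsilon$ with probability at least $\epsilon$. So, with high probability, every tested $\lambda\le\mathrm{OPT}$ is accepted.

Treat $0$ as accepted and $I_{\max}+1$ as rejected. Binary search finds an accepted $\lambda$ such that $\lambda+1$ is rejected, and hence $\lambda\ge\mathrm{OPT}$. If $\lambda=0$, any set will do. Otherwise the accepting set has $\Pr[I(S)\ge\gamma\lambda]\ge\Psi-(b+5)\epsilon$. Rescaling $\epsilon$ proves the theorem. ∎

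### 3.3 A Faster Variant for Large Budgets

RisingCap samples afresh in each of its $T\approx bKk$ steps. We can avoid this by representing the random seed set as a uniform choice among $K$ explicit sets.

**Algorithm 2: FastRisingCap**

1. Set $S_1=\dots=S_K=\emptyset$. Maintain $D_i=1-\frac1K\sum_jf_i(S_j)$.
2. For $s=0,\dots,T-1$:
   - Let $\hat\tau$ be $s\Delta$ rounded down to a multiple of $1/K$, and let $\hat w_i=w(D_i,\hat\tau)$.
   - Choose $j\in\{1,\dots,K\}$ uniformly. Add to $S_j$ a node $v$ maximizing $\sum_i\hat w_if_i(v\mid S_j)$.
3. Return $S_j$ for a uniformly random $j$.

**Lemma 3.3.** *The output of* FastRisingCap *has expected success rate at least $\Psi(b,\delta,\gamma)-3\epsilon$. Its size exceeds $bk+1+\sqrt{(bk+1)/\epsilon}$ with probability at most $\epsilon$.*

*Proof.* A step decreases $D_i$ by $d_i^s=f_i(v\mid S_j)/K\le1/K$. Apply (2.1) to each $S_j$ and average over $j$. Conditionally on the past,
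$$E\sum_i\hat w_id_i^s\ge\frac1{Kk}\sum_{i\in J}\hat w_iD_i^s\ge\Delta\sum_{i\in J}\hat w_iD_i^s .$$
We have $|\hat w_i-w_i^s|\le C/K$, while $\sum_sd_i^s\le1$ and $\sum_s\Delta D_i^s\le b$. So replacing $\hat w_i$ by $w_i^s$ costs at most $(b+1)C/K\le\epsilon$ in (3.2). The output has expected deficit exactly $D_i^T$, and Lemma 3.1 applies.

The number of steps assigned to the returned set is binomial with mean $T/K\le bk+1$. Chebyshev's inequality gives the size bound. ∎

## 4 Reverse Sampling for Quantiles in the IC Model

A single reverse search tests whether one random node is reached, which measures only the expected influence. To test whether $\lambda$ nodes are reached, we run many reverse searches in the *same* live-edge graph and truncate their count.

### 4.1 A Sketch of One Cascade

Fix a target $\lambda\ge k$ and $\epsilon\le1/4$. Set
$$\xi=\epsilon(1-\gamma)/4,\qquad r=\lceil2/(\epsilon\xi^2)\rceil,\qquad\gamma'=\gamma+2\xi.$$
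Replacing $\gamma$ by $\gamma'$ increases $t$ by at most $\epsilon$.

Let $\deg(v)$ be the in-degree of $v$. The *reserved set* $U$ contains each node independently with probability
$$p_v=\min\Bigl\{1,\ \frac{\epsilon^4k\,(1+\deg(v))}{n+m}\Bigr\},$$
so $E|U|\le\epsilon^4k$.

Draw a live-edge graph. Place a Poisson number of *marks*, with mean $(1+\xi)rn/\lambda$, on independent uniformly random nodes. Let $X(S)$ be the number of marks reachable from $S$. The *sketch* is the monotone submodular function
$$f(S)=\min\{1,X(S\cup U)/r\}.$$

**Lemma 4.1.** *For all fixed $S$ and $U$,*
$$\Pr[f(S)=1]\ge\Pr[I(S)\ge\lambda]-\epsilon,\qquad \Pr[I(S\cup U)\ge\gamma\lambda]\ge\Pr[f(S)\ge\gamma']-\epsilon .$$

*Proof.* Given the graph, $X(S\cup U)$ is Poisson with mean $(1+\xi)rI(S\cup U)/\lambda$. If $I(S)\ge\lambda$, it dominates a Poisson variable with mean $(1+\xi)r$. If $I(S\cup U)<\gamma\lambda$, its mean is at most $(\gamma+\xi)r$. In either case, an error requires a deviation of $\xi r$ in a variable of variance at most $2r$. By Chebyshev's inequality, this has probability at most $2/(\xi^2r)\le\epsilon$. ∎

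**Lemma 4.2.** *One can compute an integer $h$ and a family of lists of nodes such that, for all $S$,*
$$f(S)=\min\bigl\{1,\ (h+\text{number of lists meeting }S)/r\bigr\}.$$
*The expected time, over $U$, the graph and the marks, is $O(r^2(n+m)/(\epsilon^4k))$.*

*Proof.* Process the marks one at a time. Call a node *full* if it lies in $r$ stored lists. From each mark, search backward along live edges and skip full nodes. The incoming edges of a node are sampled when it is first expanded, and are then remembered.

Before expanding a node, test whether it is in $U$. If it is, abandon this search and increase $h$ by one. If $h$ reaches $r$, stop altogether, since then $f\equiv1$. A search that is not abandoned stores its nodes as a list.

We maintain two invariants:

- no stored mark is reachable from $U$;
- each node lies in the lists of exactly the first $r$ stored marks that it reaches, or of all of them if there are fewer.

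They imply that every node that reaches a full node is full, and that no node of $U$ is full. A live path from a nonfull node therefore contains no full node. So the next search is abandoned exactly when its mark is reachable from $U$. Otherwise it finds exactly the nonfull nodes that reach the mark. This preserves the invariants.

If $S$ contains a full node, both sides of the claimed identity equal $1$. Otherwise, $h$ plus the number of lists meeting $S$ equals $X(S\cup U)$.

For the running time, a node is expanded in at most $r$ stored and $r$ abandoned searches, at cost $O(1+\deg(v))$ each. Let $P$ be the set of nodes ever tested for membership in $U$. Then $|P\cap U|\le r$. The event $v\in P$ is independent of the event $v\in U$, so $E\sum_{v\in P}p_v\le r$. Every expanded node has $p_v<1$. Hence the expected sum of $1+\deg(v)$ over the distinct expanded nodes is at most $r(n+m)/(\epsilon^4k)$. Finally, the expected number of marks is at most $2rn/k$. Timestamps avoid reinitializing arrays between sketches. ∎

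### 4.2 A Nearly Linear Time Algorithm

**Theorem 4.1.** *In the IC model, the guarantee of Theorem 3.1 can be achieved in expected time*
$$(n+m)\cdot\mathrm{poly}\bigl(\log n,\ b,\ 1/\epsilon,\ 1/(1-\gamma)\bigr).$$

*Proof.* A *trial* for a target $\lambda\ge k$ proceeds as follows.

1. Draw $U$, and build $N=O(\epsilon^{-2}bk\log(n/\epsilon))$ sketches $f_i$ that are independent given $U$.
2. If $k\ge2/\epsilon^3$, run FastRisingCap with parameters $(1-3\epsilon)b$ and $\gamma'$. Otherwise run RisingCap with $b$ and $\gamma'$. Call the result $S$.
3. Return $S\cup U$ if its size is at most $\lceil bk\rceil$, and $\emptyset$ otherwise.

*Quality.* The size test fails with probability at most $2\epsilon$. For small $k$, this is because $\Pr[U\ne\emptyset]\le\epsilon^4k\le2\epsilon$. For large $k$, Lemma 3.3 gives $|S|\le(1-\epsilon)bk$ and Markov's inequality gives $|U|\le\epsilon k$, each except with probability $\epsilon$.

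Except with probability $\epsilon$, the empirical frequencies of $f_i(S')=1$ and of $f_i(S')\ge\gamma'$ are within $\epsilon$ of their probabilities given $U$, for all $S'$ of size at most $\lceil bk\rceil$. If $\lambda\le\mathrm{OPT}$, Lemma 4.1 then shows that the promise of Section 3 holds with $\delta-2\epsilon$. Combine Lemma 3.2 or 3.3 with Lemmas 2.1 and 4.1. In expectation over the trial, the returned set reaches $\gamma\lambda$ nodes with probability at least $\Psi-O(b\epsilon)$.

*Time.* Let $Z$ be $n+N$ plus the total length of all lists. The factor $k$ in $N$ cancels the factor $1/k$ in Lemma 4.2. So $E[Z]$ and the expected construction time are within the stated bound.

For small $k$, the number of samples of $R(x)$ drawn by RisingCap is polynomial in $\log n$ and the parameters. For each sample, all values and marginals can be computed in time $O(Z)$.

For large $k$, keep one heap of nodes for each $S_j$, with keys $\sum_i\hat w_if_i(v\mid S_j)$. Also index the lists by node. The entries of $v$ are scanned only when $v$ first joins a set $S_j$.

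If adding a node does not increase $f_i(S_j)$, then either it meets no new list of sketch $i$ or $f_i(S_j)=1$. In both cases the marginals of $f_i$ are unchanged. So the contribution of sketch $i$ to the keys changes only when some $f_i(S_j)$ increases or when $\hat\tau$ changes. These events occur at most $rK$ and $bK$ times, respectively. Recomputing the contribution in all $K$ heaps at each such event takes total time $O((r+b)K^2Z\log n)$.

*Finding the target.* We have $k\le\mathrm{OPT}\le n$. Use binary search on this range as in Theorem 3.1, with any $k$ nodes as the solution for $\lambda=k$. For each tested $\lambda$, run $O(\epsilon^{-1}\log n)$ trials and evaluate each output by $O(\epsilon^{-2}\log(n/\epsilon))$ forward simulations. Rescaling $\epsilon$ completes the proof. ∎

## 5 Other Attitudes to Risk

A quantile corresponds to a step-shaped utility. We now show that gadgets determine the approximability of all monotone Lipschitz utilities as well.

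Fix $b\ge1$ and efficiently computable, nondecreasing Lipschitz functions $u,\bar u:[0,1]\to[0,1]$. The output is evaluated by $u$ and the benchmark by $\bar u$. The two may be equal. For $c\le\bar u(1)$, let
$$\Gamma(c)=\inf\bigl\{E\,u(g(P^b)):\ \text{gadgets with }E\,\bar u(g(A))\ge c\bigr\}.$$

**Theorem 5.1.** *Fix $b,u,\bar u,c$ as above and $\epsilon>0$. For a live-edge model and integers $k,\lambda$, let $f(S)=\min\{1,I(S)/\lambda\}$.*

*(a) Suppose some set $S^*$ of size $k$ has $E\,\bar u(f(S^*))\ge c+\epsilon$. Then a randomized polynomial-time algorithm with sampling access finds $S$ with $|S|\le\lceil bk\rceil$ and $E\,u(f(S))\ge\Gamma(c)-\epsilon$. This expectation includes the algorithm's choices.*

*(b) For explicit models, it is NP-hard to distinguish whether some set of size $k$ has $E\,\bar u(f(S^*))\ge c$, or every set of size at most $\lceil bk\rceil$ has $E\,u(f(S))\le\Gamma(c)+\epsilon$.*

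*Proof.* For (b), apply Lemma 2.2 with accuracy $\epsilon'$ to a gadget within $\epsilon/2$ of the infimum. In the No case, integrating the tail bounds gives
$$E\,u(\max\{0,f(S)-\epsilon'\})\le E\,u(g(P^b))+\epsilon'.$$
Since $u$ is Lipschitz, a small enough $\epsilon'$ proves the claim.

For (a), use the sketches of Section 4.1 with $U=\emptyset$, $\xi=0$ and a large constant $r$, computed directly from sampled graphs. The Poisson variance gives $E|f_i(S)-f(S)|\le r^{-1/2}$ when both are evaluated on the same graph. Take polynomially many sketches. Except with probability $\epsilon/4$, the sample averages of $u(f_i(S))$ and $\bar u(f_i(S))$ are then within $\epsilon/4$ of $E\,u(f(S))$ and $E\,\bar u(f(S))$, for all $|S|\le\lceil bk\rceil$.

Consider the following program, with nonnegative variables $x_v$ and $y_{i,A}$ for $|A|\le r$:
$$\max\ \frac1N\sum_{i,A}y_{i,A}\,\bar u(f_i(A))\quad\text{s.t.}\quad\sum_Ay_{i,A}=1,\quad\sum_{A\ni v}y_{i,A}\le x_v,\quad\sum_vx_v=k.$$
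For each $i$, some subset of $S^*$ of size at most $r$ has the same $f_i$-value as $S^*$. So the optimum is at least $c+3\epsilon/4$, and we can compute a rational solution of value at least $c$.

Choose $i$ uniformly, and then $A$ with probability $y_{i,A}$. The pair $(g,A)=(f_i,A)$ is a gadget with $\Pr[v\in A\mid g]\le x_v$. Hence $R(bx)$ stochastically contains its Poisson sample, and
$$E\,\frac1N\sum_iu\bigl(f_i(R(bx))\bigr)\ge\Gamma(c).$$

If $R(bx)$ is too large, keep a uniformly random subset of size $\lceil bk\rceil$. The mean and variance of $|R(bx)|$ are at most $bk$. By submodularity, the expected loss in each $f_i$ is therefore at most $(bk)^{-1/2}$. This costs at most $\epsilon/4$ in utility once $k$ exceeds a constant.

For smaller $k$, try all sets of size $k$. The gadget with $A=S^*$ always has $P^b\subseteq S^*$, so the sample average of $u(f_i(S^*))$ is at least $\Gamma(c)$. ∎

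## 6 Conclusion

For general live-edge distributions, formula (1.1) is the exact polynomial-time trade-off between seeds, influence and probability, unless NP = RP. In the IC model it can be attained in nearly linear expected time.

Our hard instances use correlated edges. Independence may allow a better trade-off, and we do not determine the optimal one for the IC model. Theorem 2.1 shows that any improvement must use more than the submodularity of the individual samples.

## A Proof of Lemma 2.2

A Label Cover instance is a biregular bipartite graph with sides $X$ and $Y$, alphabets $\Sigma_X$ and $\Sigma_Y$, and a map $\pi:\Sigma_X\to\Sigma_Y$ on each edge. A labeling satisfies an edge if its map sends the left label to the right label. We use the following theorem ([1, 18]; see [7] for the biregular form). *For every $\zeta>0$ there are fixed alphabets for which it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies at most a $\zeta$ fraction of the edges.* We may assume $|X|\ge2$.

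Choose constants in the following order. Take $\xi\in(0,1)$ with
$$\xi\bigl(2+2|Q|+(b+2)|Q|^2\bigr)\le\epsilon .$$
Put $\theta=2(b+1)/\xi^2$ and $\zeta=\xi^2/(2\theta)$. Let $R=|\Sigma_Y|$ for this $\zeta$, and let $\nu=\lceil R^2/\xi^3\rceil$.

**Step 1: making the instance mixing.** Replace $X$ by $X'=X^\nu$, with alphabet $\Sigma_X^\nu$. For each old edge $(x,y)$, each position $i\le\nu$, and each tuple with $x$ in position $i$, add an edge from the tuple to $y$. Its map applies the old map to the $i$th label. The result is a biregular multigraph. The right alphabet is unchanged, which is why $\nu$ could be chosen after $R$.

A fully satisfiable instance remains so. Conversely, take any labeling of the new instance. Label $x\in X$ by placing it at a random position of an otherwise random tuple and reading the label at that position. In expectation, this satisfies the same fraction of the old edges. So the soundness is still $\zeta$.

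Number the edges at each $y$ by $j=1,\dots,d$, with left endpoints $x(y,j)\in X'$ and maps $\pi_{y,j}$. For $\varphi:X'\to[0,R]$, let $\bar\varphi(y)=\frac1d\sum_j\varphi(x(y,j))$. We claim that, for uniform $y$,
$$E\bar\varphi=E\varphi,\qquad \operatorname{Var}\bar\varphi\le R^2/\nu.\tag{A.1}$$
The first identity follows from biregularity. For the second, let $\varphi_i(x)$ be the mean of $\varphi$ given that coordinate $i$ equals $x$. Then $\bar\varphi(y)$ is the average of $\varphi_i(x)$ over all $i$ and all old neighbors $x$ of $y$. Jensen's inequality gives $\operatorname{Var}\bar\varphi\le\frac1\nu\sum_i\operatorname{Var}\varphi_i$. As functions of the tuple, the $\varphi_i-E\varphi$ are projections of $\varphi-E\varphi$ onto mutually orthogonal subspaces. Hence $\sum_i\operatorname{Var}\varphi_i\le\operatorname{Var}\varphi\le R^2$, which proves (A.1).

**Step 2: the live-edge model.** Let $k=|X'|$, so $k\ge1/\xi$. Let $\Lambda=\lceil(bk+1)/\epsilon\rceil$ and $\lambda=r\Lambda$. There is a *candidate* node $(x,\ell)$ for each $x\in X'$ and each label $\ell$. There are $\Lambda$ *sink* nodes for each point of the gadget.

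A random graph is generated as follows.

1. Choose $y\in Y$ uniformly. Independently, draw $g$ from the gadget.
2. For each $\rho\in\Sigma_Y$, independently draw $A_\rho$ from the law of $A$ given $g$.
3. For each $\rho\in\Sigma_Y$ and $e\in Q$, independently choose $j(\rho,e)$ uniformly from $\{1,\dots,d\}$.
4. Say that $(x,\ell)$ *owns* $e$ through $\rho$ if $e\in A_\rho$ and the edge $j=j(\rho,e)$ satisfies $x(y,j)=x$ and $\pi_{y,j}(\ell)=\rho$.
5. Put live edges from every owner of $e$ to all sinks of the points in $C_e$.

There are $O(|Y|d^{R|Q|})$ outcomes, and their probabilities have a common denominator of this order. By repeating graphs we obtain an explicit model of polynomial size.

Let $O(S)$ be the set of elements owned by members of $S$. Apart from the sinks of covered points, $S$ reaches only its own nodes. Hence, for $|S|\le\lceil bk\rceil$,
$$g(O(S))\le f(S)\le g(O(S))+\epsilon.\tag{A.2}$$

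**Step 3: the Yes case.** Take a labeling that satisfies all edges, and let $S^*$ consist of each $x\in X'$ paired with its label. If $\rho$ is the label of $y$, then $O(S^*)\supseteq A_\rho$. The pair $(g,A_\rho)$ has the law of $(g,A)$. By (A.2), $f(S^*)$ stochastically dominates $g(A)$.

**Step 4: in the No case, the seeds are spread thinly.** Fix $S$ with $|S|\le\lceil bk\rceil\le(b+\xi)k$, and let $S_x=\{\ell:(x,\ell)\in S\}$. Define
$$z_\rho(y)=\frac1d\bigl|\{j:\rho\in\pi_{y,j}(S_{x(y,j)})\}\bigr|.$$
We claim that all but a $2\xi$ fraction of the vertices $y$ satisfy
$$\sum_\rho z_\rho(y)\le b+2\xi\qquad\text{and}\qquad\max_\rho z_\rho(y)\le\xi.\tag{A.3}$$

For the first condition, let $\varphi(x)=\min\{|S_x|,R\}$. Then $\sum_\rho z_\rho(y)\le\bar\varphi(y)$ and $E\varphi\le b+\xi$. By (A.1) and Chebyshev's inequality, the condition fails with probability at most $R^2/(\nu\xi^2)\le\xi$.

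For the second, label each $y$ by a maximizer of $z_\rho(y)$. Label each $x$ by a uniform member of $S_x$, or arbitrarily if $S_x$ is empty. Vertices with $|S_x|>\theta$ carry at most a fraction $(b+1)/\theta=\xi^2/2$ of the edges. So the expected fraction of satisfied edges is at least
$$\bigl(E_y\max_\rho z_\rho(y)-\xi^2/2\bigr)/\theta .$$
This is at most $\zeta$, and therefore $E_y\max_\rho z_\rho(y)\le\xi^2$. By Markov's inequality, the second condition fails with probability at most $\xi$.

**Step 5: the owned elements are nearly a Poisson sample.** Condition on $g$ and on a vertex $y$ that satisfies (A.3). Write $a_e=\Pr[e\in A\mid g]$ and $z_\rho=z_\rho(y)$.

Let $O_\rho$ be the set of elements that members of $S$ own through $\rho$. The sets $O_\rho$ are independent, and their union is $O(S)$. Each $O_\rho$ is obtained from $A_\rho$ by keeping every element independently with probability $z_\rho$.

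Let $P_\rho$ contain each $e$ independently with probability $1-\exp(-z_\rho a_e)$. Each of $O_\rho$ and $P_\rho$ is empty with probability at least $1-z_\rho\sum_ea_e$. Each equals $\{e\}$ with probability at least $z_\rho a_e-|Q|z_\rho^2$. Their total variation distance is therefore at most $|Q|^2z_\rho^2$.

The union of independent sets $P_\rho$ is the Poisson sample $P^{z}$, where $z=\sum_\rho z_\rho$. By (A.3), $O(S)$ can be coupled to equal $P^z$ except with probability $|Q|^2(b+2)\xi$. Since $z\le b+2\xi$, the sample $P^z$ can be coupled to lie inside $P^b$ except with probability $2|Q|\xi$.

Including the exceptional vertices $y$, we obtain a coupling in which $g(O(S))\le g(P^b)$ except with probability $\epsilon$. Together with (A.2), this proves the No case. ∎

## B Proof of Corollary 2.1

Let $s>1$ be a large constant. Use the instances of Theorem 2.1 with $\delta=1-\varrho$, $b=cs$, $t=s-\sqrt s$ and a small $\epsilon$.

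Create one variable for each candidate node. Each graph in the list gives one constraint per point: the variables of the candidates with live edges to that point's sinks must sum to at least $1$. In the Yes case, the indicator vector of $S^*$ has cost $k$ and satisfies all constraints with probability at least $1-\varrho$.

In the No case, suppose that $x\ge0$ has cost at most $ck$ and satisfies all constraints with probability $\delta'$. We may increase $x$ until its cost is exactly $ck$. Let $S$ consist of $\lceil bk\rceil$ independent draws from $x/(ck)$.

In a graph whose constraints $x$ satisfies, each point is missed with probability at most $(1-\frac1{ck})^{bk}\le e^{-s}$. By Markov's inequality, $S$ then covers a fraction $\gamma=1-e^{-t}$ of the points with probability at least $1-e^{-\sqrt s}$. In that event $I(S)\ge\gamma\lambda$. The No case of Theorem 2.1 therefore gives
$$\delta'\bigl(1-e^{-\sqrt s}\bigr)\le\Psi+\epsilon .$$
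As $s\to\infty$,
$$\Psi\to\max\Bigl\{0,\frac{c\delta-1}{c-1}\Bigr\}=\max\Bigl\{0,\ 1-\frac{c}{c-1}\,\varrho\Bigr\}<1-\sigma\varrho,$$
because $c/(c-1)>\sigma$ and $\sigma\varrho<1$. For large $s$ and small $\epsilon$, it follows that $\delta'<1-\sigma\varrho$.

An algorithm with the stated guarantee would return, in the Yes case, a vector of cost at most $ck$ and violation probability at most $\sigma\varrho$. No such vector exists in the No case, so the algorithm would distinguish the two. ∎
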